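# Sizing the Opponent's Abstraction in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A strategy for a large extensive-form game is commonly computed by abstracting both players and solving the smaller game. The result can be much more exploitable than the best strategy that the player's own abstraction can represent. Leaving the opponent unabstracted removes this loss. We ask how much of the opponent's information is actually needed. Given an abstraction with $n$ sequences for one player, how many buckets must the opponent have so that every abstract game equilibrium is within $\epsilon$ of the least exploitable abstract strategy? We give nearly matching upper and lower bounds. For betting trees of bounded size, the worst-case answer is $\tilde\Theta(n/\epsilon)$ with one round of cards, $(1/\epsilon)^{\Theta(n)}$ with two, and $\exp(\tilde\Theta(n/\epsilon^2))$ with any fixed larger number. The one-round bound depends on solving the abstract game almost exactly: at inverse-polynomial precision it becomes $n^{\Theta(1/\epsilon)}$. If the solver adds a small regularizer, $O(n)$ buckets suffice for any number of rounds.

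## Introduction

Extensive-form games of practical interest are often too large to solve directly. A standard remedy is to group each player's information sets into buckets, solve the resulting abstract game, and use its equilibrium in the real game. Waugh et al. (2009) showed that this procedure is unreliable, since refining an abstraction can make its equilibria more exploitable. The difficulty disappears when the opponent is unabstracted. Every equilibrium then gives an **optimal abstract strategy**, one that is least exploitable among those the player's abstraction can represent.

Johanson et al. (2012) made such strategies computable with the CFR-BR algorithm. They calculated that running counterfactual regret minimization (CFR) for an unabstracted opponent in limit Texas hold'em would take 140 terabytes. CFR-BR avoids this cost by recomputing parts of a best response on each iteration.

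This leaves a question about the opponent. She is there only to test the strategies of a player who has $n$ parameters. Could a fixed abstraction, with size comparable to $n$, test them equally well? If so, any equilibrium solver would find nearly optimal abstract strategies, and further solving could not overfit.

Bard, Johanson, and Bowling (2014) studied abstractions of unequal size experimentally. The theory of lossy abstraction (Lanctot et al. 2012; Kroer and Sandholm 2016; 2018) bounds the error of a given abstraction by the differences between the information sets it merges, but does not determine how small the opponent's abstraction can be. The closest results come from stochastic optimization. Song and Luedtke (2015) showed that two-stage programs with simple recourse have small scenario partitions that preserve the optimal value. We need more, namely that *every* solution of the aggregated problem be good. Carmon, Livni, and Yehudayoff (2024) obtain that guarantee for convex problems by sampling scenarios. Sampling changes the chance distribution, which a bucketing cannot do.

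In this paper we give what are, to our knowledge, the first matching bounds on the size of the opponent's abstraction. Table 1 summarizes them.

| Rounds | Precision $\delta$ of the abstract solution | Buckets needed | Theorems |
|---|---|---|---|
| 1 | $\delta=0$ | $\tilde\Theta(n/\epsilon)$ | 1, 5 |
| 1 | $\exp(-n^{0.99})\le\delta\le n^{-C/\epsilon}$ | $n^{\Theta(1/\epsilon)}$ | 2, 6 |
| 2 | $\delta=0$ | $(1/\epsilon)^{\Theta(n)}$ | 1, 7 |
| 3 or more | $0\le\delta\le\epsilon/2$ | $\exp(\tilde\Theta(n/\epsilon^2))$ | 3, 8 |

*Table 1: Worst-case size of the opponent's abstraction, for small $\epsilon$ and $n\ge C\log(1/\epsilon)$. Tildes hide powers of $\log(1/\epsilon)$. In the second row, $\epsilon$ is fixed and $n\to\infty$. The upper bounds hold for every betting tree, with constants that depend on the tree but not on the deck. The lower bounds give the opponent one decision per round.*

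Thus a small fixed opponent is enough in one-round games, although the precision of the solver changes the degree of the polynomial. From the second round on, the opponent may need exponentially many buckets. The third round makes the dependence on $1/\epsilon$ exponential as well, and later rounds add only logarithmic factors to the exponent. Theorem 4 shows that regularizing the abstract game brings every row down to $O(n)$.

## Background

We first describe the games and abstractions under study.

**Games with Rounds.** We consider finite two-player zero-sum games with perfect recall. Player 1 (he) minimizes the utility $u\in[0,1]$ of player 2 (she). All chance outcomes are drawn independently of the players' actions.

Player 2 receives a signal $\theta_r$ at the start of each round $r=1,\dots,R$. Her **hand** is $\theta=(\theta_1,\dots,\theta_R)$. Signals may take any finite number of values and may be correlated with each other and with player 1's cards.

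Everything else she observes is described by a **betting tree**. Each of its decision points $v$ has a set of actions $A(v)$ and a round $r(v)$, and rounds do not decrease along paths. Her information sets are the pairs $I=(v,\theta_1,\dots,\theta_{r(v)})$. The betting tree has $m$ sequences, namely the pairs $(v,a)$ and the empty sequence. A **plan** $\pi$ chooses an action at every decision point, and there are $P\ge2$ plans.

**Abstractions.** Player 1 uses a fixed perfect-recall abstraction with $n\ge 2$ sequences. His strategies form a sequence-form polytope $X\subseteq[0,1]^n$ (Koller, Megiddo, and von Stengel 1996). Given a hand $\theta$ and a plan $\pi$, the expected values of $u$ and $1-u$ are linear functions
$$\ell_{\theta,\pi}(x)=\langle \ell_{\theta,\pi},x\rangle,\qquad 1-\ell_{\theta,\pi}(x)=\langle\bar\ell_{\theta,\pi},x\rangle \qquad (x\in X).$$
Both coefficient vectors are nonnegative. Their entries are at most 1, since each coordinate equals 1 at some point of $X$. Grouping terminal histories by player 2's last sequence $\sigma$ writes $\ell_{\theta,\pi}$ as a sum of nonnegative terms $\ell_{\theta,\sigma}$ over the sequences that $\pi$ plays.

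An **opponent abstraction** $\beta$ partitions the information sets at each decision point into **buckets**. Its **size** $|\beta|$ is the largest number of buckets at any decision point. It has perfect recall if each bucket determines the earlier buckets on its path. All the abstractions we construct have perfect recall, and our lower bounds hold with or without it.

Let $f(x)$ be player 2's best response value against $x$, and let $f_\beta(x)\le f(x)$ be that value when she is restricted to $\beta$. Exploitability differs from $f$ by a constant, so the optimal abstract strategies are those attaining $f^*=\min_X f$. We call $x$ a **$\delta$-solution** of the abstract game if $f_\beta(x)\le\min_X f_\beta+\delta$. With perfect recall, the 0-solutions are player 1's abstract game equilibrium strategies.

**Definition 1.** An opponent abstraction is **$(\epsilon,\delta)$-adequate** if every $\delta$-solution $x$ satisfies $f(x)\le f^*+\epsilon$.

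Throughout, $0<\epsilon\le1$.

**Standard Estimates.** For $0<\eta\le1$, any subset of the unit ball of a seminorm in dimension $d$ has an $\eta$-net of at most $(3/\eta)^d$ points. On $X$ we use the seminorm $\max_{\theta,\pi}|\ell_{\theta,\pi}(x)|$. Expected utilities and best response values are 1-Lipschitz for it, also after conditioning on signals. We fix an $(\epsilon/8)$-net $\mathcal N\subseteq X$ with $|\mathcal N|\le(24/\epsilon)^n$.

We also use Khintchine's inequality: a sum $S_d$ of $d$ independent uniform signs has $\mathbb E|S_d|\ge\sqrt{d/2}$ (Szarek 1976).

## Adequate Opponent Abstractions

An adequate abstraction must let the opponent hold player 1 to the right value, and it must also let her punish his bad strategies. The first task is cheap, and the second accounts for the differences in Table 1.

**Preserving the Value.** The following lemma uses a basic-solution argument, in the spirit of Song and Luedtke (2015).

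**Lemma 1.** *For every strategy $y$ of player 2, some abstraction of size at most $(n+1)m$ represents a strategy $y'$ with $u(x,y')=u(x,y)$ for all $x\in X$.*

**Proof.** In sequence form, $u(x,y)=x^\top Uy$. Let $y'$ be a vertex of the polytope of her strategies satisfying the $n$ equations $Uy'=Uy$. The smallest face of her full strategy polytope that contains $y'$ then has dimension at most $n$. Each information set that $y'$ reaches and randomizes at contributes at least one to this dimension. We may therefore take $y'$ to be deterministic at all but $n$ information sets.

Label those exceptional sets by their own names, and every other set by its action under $y'$. To find the bucket of an information set, read the labels along the path to it, including its own. Stop early if a label is an action that leaves the path. This abstraction has perfect recall. It represents $y'$, because either the string stops early and $y'$ never arrives, or the last label specifies how to play.

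A name determines all earlier labels. So a string is determined by the last name in it, if any, and by how it ends. There are at most $n+1$ choices for the former and $m$ for the latter. □

By the minimax theorem and Lemma 1, there is a strategy $y^*$, represented by an abstraction $\beta^*$ of size at most $(n+1)m$, such that
$$L(x):=u(x,y^*)\ge f^*\qquad\text{for all }x\in X.$$
Suppose that $\beta$ represents some strategy with utility function $L$. Then $L\le f_\beta\le f$, so $\min f_\beta=f^*$, and every $\delta$-solution $x$ satisfies
$$L(x)\le f^*+\delta\qquad\text{and}\qquad f_\beta(x)-L(x)\le\delta.\tag{1}$$
To rule out a bad $x$, the abstract opponent therefore needs only to improve on $y^*$ by more than $\delta$. She need not come close to a best response.

**Exact Solutions.** When $\delta=0$, an improvement on a single first-round signal is enough. The sampling step below is the usual $\epsilon$-net argument. Carmon, Livni, and Yehudayoff (2024) use it in a similar way for nonnegative Bregman divergences.

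**Theorem 1.** *Let $s=\lceil(4n/\epsilon)\ln(24/\epsilon)\rceil$. Every one-round game has an $(\epsilon,0)$-adequate abstraction of size at most $(n+1)m+s$. Every two-round game has one of size at most $(n+1)m\,\bigl(1+s(48/\epsilon)^{nm}\bigr)$.*

**Proof.** Let $g_t(x)\in[0,1]$ be the gain of a best response to $x$ over $y^*$, conditional on $\theta_1=t$. It is 2-Lipschitz. Since player 2 sees $\theta_1$ before acting, $\mathbb E\,g_{\theta_1}(x)=f(x)-L(x)$.

Let $S$ be the set of values taken by $s$ independent samples of $\theta_1$. If $x'\in\mathcal N$ has $\mathbb E\,g_{\theta_1}(x')>3\epsilon/4$, then $\Pr[g_{\theta_1}(x')\ge\epsilon/2]>\epsilon/4$. All the samples miss this event with probability less than $e^{-s\epsilon/4}\le1/|\mathcal N|$. Hence some $S$ meets all of these events. By the Lipschitz bound, this $S$ satisfies
$$f(x)-L(x)>\epsilon\quad\Longrightarrow\quad g_t(x)\ge\epsilon/4\ \text{ for some }t\in S.\tag{2}$$

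With one round, refine $\beta^*$ by giving each $t\in S$ its own bucket. Player 2 can then best respond exactly on these hands.

With two rounds, associate with each hand its payoff table $(\ell_{\theta,\pi}(x))_{\pi,x}$. The tables lie in the supremum-norm unit ball of a space of dimension at most $nm$. They therefore have an $(\epsilon/16)$-net of size at most $(48/\epsilon)^{nm}$. Refine $\beta^*$ so that, when $\theta_1\in S$, she learns $\theta_1$ in round 1 and the nearest net table in round 2. Given $x$ and $t\in S$, she can follow a best response in round 1 and then take the best completion for the net table. This loses at most $\epsilon/8$ relative to the best response.

In either case she can continue to play $y^*$ after all other first signals. So (2) shows that $f(x)-L(x)>\epsilon$ implies $f_\beta(x)>L(x)$. By (1), every 0-solution has $f(x)\le L(x)+\epsilon\le f^*+\epsilon$. □

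**Approximate Solutions.** The gains in Theorem 1 occur on individual hands, and they become arbitrarily small as the deck grows. To make them visible to an approximate solver, we need buckets that have substantial probability and yet consist mostly of hands that punish $x$. We form them from products of payoff coefficients.

**Theorem 2.** *Let $k=\lceil(2/\epsilon)\log_2(2P)\rceil$ and $\delta=\epsilon/(2(2n)^k)$. Every one-round game has an $(\epsilon,\delta)$-adequate abstraction of size at most $4P^3n^{k+1}$.*

**Proof.** We first give each hand $\theta$ a random label. Draw a plan $\pi$ as $y^*$ would with hand $\theta$. Independently, draw a uniform plan $\pi'$ and uniform indices $s_1,\dots,s_k\in[n]$. Put
$$c=\tfrac12(\ell_{\theta,\pi'}+\bar\ell_{\theta,\pi})\in[0,1]^n.$$
With probability $\prod_i c_{s_i}$ the label is $(\pi,\pi',s_1,\dots,s_k)$, and otherwise it is just $\pi$. There are at most $\Lambda=2P^2n^k$ labels.

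An opponent who sees only the label obtains $L(x)$ by playing $\pi$. Against $x$, let her switch to $\pi'$ with probability $\prod_i x_{s_i}$ whenever she sees a long label. Write $z_{\pi'}=\ell_{\theta,\pi'}(x)-\ell_{\theta,\pi}(x)$, so that $\langle c,x\rangle=(1+z_{\pi'})/2$. Summing over the indices, her expected gain is
$$\frac1{P(2n)^k}\ \mathbb E_{\theta,\pi}\sum_{\pi'}\phi(z_{\pi'}),\qquad\text{where }\phi(z)=z(1+z)^k.\tag{3}$$

For $z\in[-1,0]$ we have $\phi(z)\ge-|z|e^{-k|z|}\ge-1/k$. For $z\ge0$, the function $\phi$ is nonnegative, increasing and convex. The variable $\max_{\pi'}z_{\pi'}$ is nonnegative and has mean $f(x)-L(x)$. If this mean exceeds $\epsilon/2$, Jensen's inequality gives
$$\mathbb E\sum_{\pi'}\phi(z_{\pi'})>\frac\epsilon2\Bigl(1+\frac\epsilon2\Bigr)^k-\frac Pk\ge\epsilon P-\frac{\epsilon P}2,$$
where we used $(1+\epsilon/2)^{2/\epsilon}\ge2$. The gain (3) then exceeds $\delta$.

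We now turn the random labels into a partition. Let $\kappa(\lambda\mid\theta)$ be the probability of label $\lambda$. The utility of any strategy based on the label depends on $\kappa$ only through the vectors
$$\sum_\theta\Pr(\theta)\,\kappa(\lambda\mid\theta)\,\ell_{\theta,\pi},$$
one for each label and plan. Fixing these vectors imposes at most $\Lambda Pn$ linear equations on a product of simplices. At a vertex of the solution set, at most $\Lambda Pn$ hands have a nondeterministic label. Give each of these its own bucket, and bucket the other hands by label.

This abstraction has size at most $\Lambda(1+Pn)\le4P^3n^{k+1}$, and player 2 can draw the label herself from her bucket. Both strategies above are thus available to her with unchanged utilities. By (1), every $\delta$-solution has $f(x)\le L(x)+\epsilon/2\le f^*+\epsilon$. □

**Any Number of Rounds.** A natural way to bucket early hands is by their distributions over next-round buckets (Gilpin, Sandholm, and Sørensen 2007). Covering all such distributions costs one more exponential in each round. We avoid this by labelling each information set with a short random description of its action values as functions of $x$. Until the end of Theorem 3, constants may depend on $R$ and the betting tree.

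**Definition 2.** A random function $\tilde F$ is an **$\eta$-sketch** of $F:X\to\mathbb R$ if $\mathbb E(\tilde F(x)-F(x))^2\le\eta^2$ for every $x\in X$. A class of functions has **order $j$** if, for each $\eta\in(0,1]$, all its members have $\eta$-sketches taking values in one common family of $\exp(O(n\eta^{-2}\log^j(2/\eta)))$ functions.

The linear functions from $X$ to $[0,1]$ have order 0, by the net bound. Sums and maxima of a bounded number of functions from classes of order $j$ again form a class of order $j$, because errors at most add. Averages are handled by multilevel Monte Carlo (Giles 2008), which Syed and Wang (2023) applied to repeatedly nested expectations.

**Lemma 2.** *If a class of $[0,1]$-valued functions has order $j$, then its convex hull has order $j+2$.*

**Proof.** Let $F=\mathbb E_\omega F_\omega$ with each $F_\omega$ in the class, and put $T=\lceil\log_2(2/\eta)\rceil$. For each $\omega$ and $t=1,\dots,T$, fix a $2^{-t}$-sketch $F_{\omega,t}$ of $F_\omega$. Put $F_{\omega,0}=0$, which is a 1-sketch.

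Let $Y_t=F_{\omega,t}-F_{\omega,t-1}$, where $\omega$ is random. Then $\mathbb E\,Y_t(x)^2\le9\cdot4^{-t}$. The sum $\sum_t\mathbb E\,Y_t(x)$ telescopes and lies within $2^{-T}\le\eta/2$ of $F(x)$.

For each $t$, average $M_t=\lceil36\,T4^{-t}\eta^{-2}\rceil$ copies of $Y_t$, with all copies independent. Let $\tilde F$ be the sum of these averages. Its variance at any $x$ is at most $\sum_t9\cdot4^{-t}/M_t\le\eta^2/4$, so it is an $\eta$-sketch. It takes values in a family that does not depend on $F$, and the logarithm of the size of this family is
$$\sum_{t=1}^T M_t\cdot O(n4^tT^j)=O(n\eta^{-2}T^{j+2}).\qquad\square$$

**Theorem 3.** *Every $R$-round game has an $(\epsilon,\epsilon/2)$-adequate abstraction $\beta$ with*
$$\ln|\beta|=O\bigl(n\epsilon^{-2}\log^{2R-2}(2/\epsilon)\bigr).$$

**Proof.** For an information set $I$ at $v$, let $p_I$ be the probability of its signals, and let $\mathbb E_I$ denote conditioning on them. Define functions of $x$ recursively by
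$$V_I=\max_{a\in A(v)}Q_{I,a},\qquad Q_{I,a}=\mathbb E_I\,\ell_{\theta,(v,a)}+\sum_{v'}\mathbb E_I\,V_{I'}.\tag{4}$$
Here $v'$ ranges over her decision points that immediately follow $(v,a)$, and $I'$ is the information set of $\theta$ at $v'$. These are the counterfactual values of a best response, and they lie in $[0,1]$.

The first term of $Q_{I,a}$ is linear. The term for $v'$ equals $V_{I'}$ if $r(v')=r(v)$, and is otherwise an average of such functions from a later round. By backward induction and Lemma 2, the functions $Q_{I,a}$ and $V_I$ at $v$ form classes of order $2(R-r(v))$.

Put $\eta=\epsilon/(8m)$ and $\rho=\epsilon^2/(64mn\ln(24/\epsilon))$. If $p_I>\rho$, label $I$ by its own name. There are fewer than $1/\rho$ such sets at each decision point. Label every other $I$, independently, by a tuple of $\eta$-sketches of its functions $Q_{I,a}$. The bucket of $I$ is the string of labels along its path. For every outcome of the labelling, this is a perfect-recall abstraction of the claimed size.

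Fix $x$. Let player 2 choose at $I$ an action $\hat a$ with the highest sketched value at $x$, or with the highest true value if $I$ is named. The errors $d_I=V_I(x)-Q_{I,\hat a}(x)\in[0,1]$ are independent, vanish at named sets, and satisfy $\mathbb E\,d_I\le|A(v)|\eta$. Unrolling (4) gives
$$f(x)-f_\beta(x)\le\sum_Ip_Id_I.$$
The right side has mean at most $m\eta=\epsilon/8$. The sum of $p_I^2$ over unnamed sets is at most $m\rho$. By Hoeffding's inequality, the right side exceeds $\epsilon/4$ with probability at most
$$\exp\bigl(-\epsilon^2/(32m\rho)\bigr)=(\epsilon/24)^{2n}<1/|\mathcal N|.$$

Some labelling therefore has $f-f_\beta\le\epsilon/4$ on $\mathcal N$, and so $f-f_\beta\le\epsilon/2$ on $X$. Each of its $(\epsilon/2)$-solutions satisfies $f(x)\le\min f_\beta+\epsilon\le f^*+\epsilon$. □

**Regularized Solutions.** The preceding abstractions must guard against every solution that a solver might return. A strongly convex penalty removes this freedom, much as it does in stochastic convex optimization (Shalev-Shwartz et al. 2009).

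**Theorem 4.** *Let $\psi(x)=\frac{\epsilon}{2n}\|x\|_2^2$. Every game has an abstraction $\beta$ of size at most $(n+1)m$ such that any $x$ within $\epsilon^3/(8n^2)$ of minimizing $f_\beta+\psi$ has $f(x)\le f^*+\epsilon$.*

**Proof.** Let $(x^\circ,y^\circ)$ be a saddle point of $u(x,y)+\psi(x)$ with player 2 unabstracted. Since $0\le\psi\le\epsilon/2$, we have $f(x^\circ)\le f^*+\epsilon/2$. Obtain $\beta$ by applying Lemma 1 to $y^\circ$. By strong convexity,
$$f_\beta(x)+\psi(x)\ge u(x,y^\circ)+\psi(x)\ge f(x^\circ)+\psi(x^\circ)+\tfrac{\epsilon}{2n}\|x-x^\circ\|_2^2.$$
Also, $\min(f_\beta+\psi)\le f(x^\circ)+\psi(x^\circ)$. Any $x$ as in the statement thus has $\|x-x^\circ\|_2\le\epsilon/(2\sqrt n)$. The claim follows because $f$ is $\sqrt n$-Lipschitz in the Euclidean norm. □

## Worst-Case Analysis

We now construct games that match Theorems 1 to 3. In each, player 1 is unabstracted and his moves are hidden. Player 2 can fold at her first decision for a constant $c$, and player 1 has a strategy that holds her to $c$. Consequently $\min f_\beta=f^*=c$ for every $\beta$.

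We state utilities in convenient units, within a range of width $\Delta$. To show that $\beta$ is not $(\epsilon,\delta)$-adequate after rescaling, it suffices to find $x$ with
$$f_\beta(x)\le c+\Delta\delta\qquad\text{and}\qquad f(x)>c+\Delta\epsilon.\tag{5}$$

Two of the proofs use the level-1 inequality (see O'Donnell 2014), whose short proof we include.

**Lemma 3.** *Let $\xi$ be uniform on $\{\pm1\}^d$. Every nonempty event $B$ satisfies $\|\mathbb E[\xi\mid B]\|_2^2\le2\ln(1/\Pr B)$. If $B$ is the cell containing $\xi$ in a partition with $K$ cells, then $\mathbb E\|\mathbb E[\xi\mid B]\|_2^2\le2\ln K$.*

**Proof.** Put $\mu=\mathbb E[\xi\mid B]$. By Jensen's inequality, $\Pr(B)\,e^{\|\mu\|^2}\le\mathbb E\,e^{\langle\mu,\xi\rangle}\le e^{\|\mu\|^2/2}$. The second claim follows because the partition has entropy at most $\ln K$. □

**One Round.** The first game adapts Feldman's (2016) use of error-correcting codes against empirical risk minimization. A pairing argument handles arbitrary buckets.

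**Theorem 5.** *There is a constant $C$ such that, for $\epsilon\le1/128$ and $n\ge C\log(1/\epsilon)$, some one-round game with at most $n$ sequences for player 1 requires $(\epsilon,0)$-adequate abstractions to have size $\Omega(n/(\epsilon\log(1/\epsilon)))$.*

**Proof.** Put $N=\lceil1/(32\epsilon)\rceil-1$, $k=\lceil16\ln N\rceil$ and $q=\lfloor(n-1)/(2k)\rfloor$. By Hoeffding's inequality and a union bound, there is a set $W$ of $N$ vectors in $\{\pm1\}^k$ with pairwise inner products at most $k/2$.

Player 2's hand is a uniform pair $(i,w)\in[q]\times W$. Player 1 sees $i$ and a private uniform $j\in[k]$, and picks a sign $s$. Player 2 folds for $c=0$ or calls for $sw_j-3/4$. Here $\Delta=2$, and uniform play holds her to 0.

Suppose $|\beta|\le qN/2$. Pair up the hands within each bucket, leaving at most $|\beta|$ hands unpaired. Let $T$ be a maximal set of paired hands that have distinct indices $i$ and belong to distinct pairs. Any hand whose index does not occur in $T$ is either unpaired or the partner of a member of $T$. Hence $(q-|T|)N\le qN/2+|T|$, which gives $|T|\ge q/4$.

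For each $(i,w)\in T$, let player 1 pick $w_j$ on seeing $(i,j)$. For other $i$, let him play uniformly. Calling is then worth $1/4$ on hands in $T$ and at most $-1/4$ on all others. Each member of $T$ is cancelled by its partner, so $f_\beta(x)=0$. However, $f(x)=|T|/(4qN)\ge1/(16N)>2\epsilon$, and (5) holds. □

**The Cost of Precision.** The next game shows that the exponent in Theorem 2 has the right order in both $\epsilon$ and $P$.

**Theorem 6.** *Fix $\epsilon\le1/8$ and an integer $b\ge1$. There is $t\ge b/(23\epsilon)$ such that, for every $n$ in an infinite arithmetic progression, some one-round game with $P=2^b+1$ has the following property. For $0<\delta<1$, every $(\epsilon,\delta)$-adequate abstraction of size $K$ satisfies*
$$K\ge2^{-b}\left(\frac{\epsilon(n-1)}{2e\ln(K/\delta)}\right)^t.\tag{6}$$
*In particular, if $\delta\ge\exp(-n^{1-\alpha})$ for a fixed $\alpha\in(0,1)$, then $K=\Omega(n^{\alpha b/(23\epsilon)})$ as $n\to\infty$.*

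**Proof.** Put $d=\lceil1/(32\epsilon^2)\rceil-1$, $D=bd$, $\tau=1/\sqrt{8d}$ and $t=\tau D$. Then $\tau>2\epsilon$. Since $d\ge1/(64\epsilon^2)$, we also have $t\ge b/(23\epsilon)$.

Player 2's hand is a uniform matrix $\theta\in\{\pm1\}^{D\times M}$, whose rows are divided into $b$ blocks of $d$ rows. Player 1 privately sees a uniform row index $i$, and picks a column $j$ and a sign $s$. Thus $n=2DM+1$. Player 2 folds for $c=0$, or picks $\pi\in\{\pm1\}^b$ and receives
$$\pi_{\mathrm{block}(i)}\,s\,\theta_{ij}-\tau.$$
Here $\Delta=2$, and uniform play holds her to 0. Against any pure strategy $x=(j_i,s_i)_{i\le D}$, an unabstracted opponent can match the sign of each block's sum. Therefore
$$f(x)\ge\mathbb E|S_d|/d-\tau\ge\tau>2\epsilon.$$

Buckets of probability less than $\delta/K$ contribute at most $\delta$ to $f_\beta$ in total. Consider any other bucket, and let $\mu$ be its mean matrix. By Lemma 3,
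$$\|\mu\|_2^2/M\le V:=2\ln(K/\delta)/M.$$
Action $\pi$ is profitable in this bucket exactly when $Z=\sum_i\pi_{\mathrm{block}(i)}s_i\mu_{ij_i}$ exceeds $t$.

Choose the pure strategy $x$ uniformly at random. For $|z|\le1$ and $\lambda>0$ we have $\cosh(\lambda z)\le1+z^2e^\lambda$. Hence
$$\mathbb E\,e^{\lambda Z}=\prod_i\frac1M\sum_j\cosh(\lambda\mu_{ij})\le\exp(Ve^\lambda).$$
If $t>V$, taking $e^\lambda=t/V$ gives $\Pr[Z>t]\le(eV/t)^t$. The same bound is trivial if $t\le V$.

If $K2^b(eV/t)^t<1$, some pure $x$ leaves none of these buckets a profitable action, and (5) holds. Adequacy therefore requires $K\ge2^{-b}(t/(eV))^t$. Since $Mt=\tau(n-1)/2>\epsilon(n-1)$, this proves (6).

For the last claim, either $\ln K>n^{1-\alpha}$ and there is nothing to prove, or $\ln(K/\delta)\le2n^{1-\alpha}$ and (6) applies. □

So, for small fixed $\epsilon$, the linear-size abstractions of Theorem 1 can be adequate in these games only at a precision below $\exp(-n^{0.99})$. The usual $O(1/\sqrt T)$ guarantee for $T$ iterations of CFR does not reach that precision in polynomial time.

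**Two Rounds.** In one round, a single well-informed bucket can punish a mistake. If player 2 must decide whether to fold before her informative signal arrives, her later buckets have to be good on average.

**Theorem 7.** *For $\epsilon<1/45$ and $n=4q+1$, there is a two-round game in which every $(\epsilon,0)$-adequate abstraction has size greater than $(45\epsilon)^{-q/2}$.*

**Proof.** Put $\lambda=1/(6\epsilon)$, $N=\lceil24\lambda\rceil$ and $c=\frac2\pi(1-1/\lambda)$, where in this proof $\pi$ is the usual constant. The first signal is constant. The second consists of independent vectors $\xi_1,\dots,\xi_q$, each uniform on $N$ equally spaced points of the unit circle.

Player 1 picks a pair $(i,w)\in[q]\times\{\pm1\}^2$. Player 2 may fold for $c$ in round 1. Otherwise she picks a sign $s$ in round 2 and receives $s\langle\xi_i,w\rangle$. We may take $\Delta=3$, and uniform play holds her to $c$.

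For any index $i$ and unit vector $z$, player 1 has a strategy $x_{i,z}$ that picks $i$ and a random $w$ with mean $z$. The function $|\cos|$ is 1-Lipschitz and has mean $2/\pi$, so
$$f(x_{i,z})\ge\mathbb E|\langle\xi_i,z\rangle|\ge\frac2\pi-\frac\pi N>c+\frac1{2\lambda}=c+3\epsilon.$$

Suppose there are $K\le(\lambda/e^2)^{q/2}$ buckets in round 2, and let $\mu_i^B$ be the mean of $\xi_i$ in bucket $B$. The abstract value of continuing against $x_{i,z}$ is $\mathbb E|\langle\mu_i^B,z\rangle|$. Its average over uniform $i$ and $z$ is
$$\frac2{\pi q}\,\mathbb E\sum_i\|\mu_i^B\|_2.\tag{7}$$

We have $1-\cos\varphi\ge2\varphi^2/\pi^2$ for $|\varphi|\le\pi$. Comparing a sum with an integral therefore gives, for every unit vector $\nu$,
$$\mathbb E\,e^{\lambda\langle\xi_i,\nu\rangle}\le e^\lambda\Bigl(\frac1N+\sqrt{\frac\pi{8\lambda}}\Bigr)\le\frac{e^\lambda}{\sqrt\lambda}.$$
Let $\nu_i^B$ be a unit vector in the direction of $\mu_i^B$. Then
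$$\mathbb E\sum_i\|\mu_i^B\|_2\le\mathbb E\max_B\sum_i\langle\xi_i,\nu_i^B\rangle\le\frac1\lambda\ln\Bigl(K\bigl(e^\lambda/\sqrt\lambda\bigr)^q\Bigr)\le q\Bigl(1-\frac1\lambda\Bigr).$$
Thus (7) is at most $c$, and some $x_{i,z}$ satisfies (5). Finally, $\lambda/e^2>1/(45\epsilon)$. □

**Three Rounds.** With a further round, the second signal can describe a whole distribution over third signals. Player 1's strategies then test whether the opponent's bucket retains the Fourier coefficients of that distribution. Encoding about $\epsilon^{-2}$ bits through the Fourier spectrum of the absolute value is an idea of Li, Wang, and Woodruff (2021), who used it for subspace sketches.

**Theorem 8.** *There is a constant $C$ such that, for $\epsilon\le1/128$ and $n\ge C\log(1/\epsilon)$, some three-round game with at most $n$ sequences for player 1 requires $(\epsilon,0)$-adequate abstractions to have*
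$$\ln|\beta|=\Omega\bigl(n\epsilon^{-2}/\log^4(1/\epsilon)\bigr).$$

**Proof.** Let $k$ be the largest even integer with $256k^32^k<\epsilon^{-2}$. Put $J=2^k$ and $q=\lfloor(n-2)/(2k+1)\rfloor$. Then $2\le k=O(\log(1/\epsilon))$ and $J=\Omega(\epsilon^{-2}/k^3)$.

For independent uniform signs $\xi_j$ with partial sums $S_j$, define
$$\gamma_0=\mathbb E|S_k|,\qquad\gamma_1=\mathbb E\bigl[\xi_1\cdots\xi_k\,|S_k|\bigr].$$
Averaging over $\xi_k$ and then $\xi_{k-1}$ gives
$$\gamma_1=\mathbb E[\xi_1\cdots\xi_{k-1}\operatorname{sign}S_{k-1}]=\mathbb E[\xi_1\cdots\xi_{k-2}\mathbf 1\{S_{k-2}=0\}].$$
Thus $|\gamma_1|=\Pr[S_{k-2}=0]\ge1/\sqrt{2k}$. Put
$$w=\frac{|\gamma_1|}{4k\sqrt{2J}}\ge\frac1{8k^{3/2}\sqrt J}>2\epsilon,\qquad c=\frac{\gamma_0}k+w.$$

The first signal is constant. The second is a list of independent uniform functions $H_1,\dots,H_q:\{0,1\}^k\to\{\pm1\}$. The third contains a pair $(a^i,b^i)$ for each $i$, drawn independently given the second signal. Here $a^i$ is uniform on $\{0,1\}^k$, and $b^i$ is uniform on $\{\pm1\}^k$ subject to $\prod_jb^i_j=H_i(a^i)$.

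Player 1 has a safe action that fixes the utility at $c$. Otherwise he picks $i\in[q]$, privately sees a uniform $j\in[k]$, and picks a sign $z_j$. Player 2 may fold for $c$ in round 1, or for $\gamma_0/k$ in round 2. If she reaches round 3, she picks a sign $s$ and receives $s\,b^i_j\,z_j^{a^i_j}$. All utilities lie in $[-1,1]$, so $\Delta=2$.

Fix a pure strategy $x=(i,z)$ with $z\in\{\pm1\}^k$, and write
$$\hat H_i(z)=\frac1J\sum_aH_i(a)\prod_jz_j^{a_j}.$$
With full information, round 3 is worth $|\sum_jb^i_jz_j^{a^i_j}|/k$ to her. Given the second signal, $(a^i,b^i)$ has density $1+H_i(a)\prod_jb_j$ with respect to the uniform distribution. Substituting $\xi_j=b_jz_j^{a_j}$ shows that entering round 3 is worth
$$\bigl(\gamma_0+\gamma_1\hat H_i(z)\bigr)/k.$$
A variable $Y$ with mean zero satisfies $\mathbb E\max(Y,0)=\mathbb E|Y|/2$. So Khintchine's inequality gives
$$f(x)\ge\frac{\gamma_0}k+\frac{|\gamma_1|}{2k}\,\mathbb E|\hat H_i(z)|\ge\frac{\gamma_0}k+2w>c+2\epsilon.$$

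Now suppose that her round-2 bucket $B$ takes $K$ values, with $\ln K\le qJ/16$. Even if we grant her full information in round 3, continuing past round 1 is worth at most
$$\frac{\gamma_0}k+\frac{|\gamma_1|}{2k}\,\mathbb E\bigl|\mathbb E[\hat H_i(z)\mid B]\bigr|.\tag{8}$$
By Parseval's identity and Lemma 3,
$$\frac1{qJ}\sum_{i,z}\mathbb E\bigl(\mathbb E[\hat H_i(z)\mid B]\bigr)^2=\frac1{qJ^2}\sum_{i,a}\mathbb E\bigl(\mathbb E[H_i(a)\mid B]\bigr)^2\le\frac{2\ln K}{qJ^2}\le\frac1{8J}.$$
For some $(i,z)$, the expectation in (8) is therefore at most $1/\sqrt{8J}$. Then (8) is at most $c$, and (5) holds. Adequacy thus requires $\ln K>qJ/16$, which is the claimed bound. □

Adding empty rounds extends Theorem 8 to every $R\ge3$ and completes Table 1.

## Conclusion

An unabstracted opponent guarantees that abstract game equilibria are optimal abstract strategies. We determined how large an abstracted opponent must be to give the same guarantee within $\epsilon$. The size is linear in the player's own abstraction with one round and exact solving. It is polynomial of degree $\Theta(1/\epsilon)$ with one round and inverse-polynomial precision, and exponential as soon as there is a second round.

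This gives a worst-case justification for the design of CFR-BR. A single best response is a pure strategy, and so needs at most $m$ buckets by the construction in Lemma 1. CFR-BR reaches accuracy $\epsilon$ with a number of best responses polynomial in $n$ and $1/\epsilon$ (Johanson et al. 2012, Theorem 3). An opponent who is rebucketed on each iteration can therefore be exponentially smaller than any adequate fixed one.

Our lower bounds concern the worst solution of a worst-case game, and make no claim about the solution a particular algorithm selects in Texas hold'em. Our upper bounds assume that player 1's abstraction has perfect recall. The constructions in Theorems 1, 2 and 4 also use a solution computed against the unabstracted opponent. Whether the small abstractions of Theorem 4 can be found more cheaply than by running CFR-BR remains open.

## References

Bard, N.; Johanson, M.; and Bowling, M. 2014. Asymmetric abstractions for adversarial settings. In *AAMAS*, 501–508.

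Carmon, D.; Livni, R.; and Yehudayoff, A. 2024. The sample complexity of ERMs in stochastic convex optimization. In *AISTATS*. arXiv:2311.05398.

Feldman, V. 2016. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NIPS*.

Giles, M. B. 2008. Multilevel Monte Carlo path simulation. *Operations Research* 56(3):607–617.

Gilpin, A.; Sandholm, T.; and Sørensen, T. B. 2007. Potential-aware automated abstraction of sequential games, and holistic equilibrium analysis of Texas hold'em poker. In *AAAI*.

Johanson, M.; Bard, N.; Burch, N.; and Bowling, M. 2012. Finding optimal abstract strategies in extensive-form games. In *AAAI*.

Koller, D.; Megiddo, N.; and von Stengel, B. 1996. Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior* 14(2):247–259.

Kroer, C., and Sandholm, T. 2016. Imperfect-recall abstractions with bounds in games. In *EC*. arXiv:1409.3302.

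Kroer, C., and Sandholm, T. 2018. A unified framework for extensive-form game abstraction with bounds. In *NeurIPS*.

Lanctot, M.; Gibson, R.; Burch, N.; Zinkevich, M.; and Bowling, M. 2012. No-regret learning in extensive-form games with imperfect recall. In *ICML*.

Li, Y.; Wang, R.; and Woodruff, D. P. 2021. Tight bounds for the subspace sketch problem. *SIAM Journal on Computing* 50(4).

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Shalev-Shwartz, S.; Shamir, O.; Srebro, N.; and Sridharan, K. 2009. Stochastic convex optimization. In *COLT*.

Song, Y., and Luedtke, J. 2015. An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse. *SIAM Journal on Optimization* 25(3):1344–1367.

Syed, Y., and Wang, G. 2023. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In *ICML*.

Szarek, S. J. 1976. On the best constants in the Khinchin inequality. *Studia Mathematica* 58(2):197–208.

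Waugh, K.; Schnizlein, D.; Bowling, M.; and Szafron, D. 2009. Abstraction pathologies in extensive games. In *AAMAS*.
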